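\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\NW}{\widehat m_{\mathrm{NW}}}
\newcommand{\LL}{\widehat m_{\mathrm{LL}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1 :} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{When does local linear regression improve on the kernel estimate for functional data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar response is regressed on a random element of a Hilbert space whose scores are i.i.d.\ and log-concave and whose eigenvalues $\lambda_k$ decay polynomially. For regression functions with a Lipschitz gradient we find the exact order of the worst-case prediction error of the best tuned Nadaraya--Watson and penalized local linear estimates. With $L=\lceil\log n\rceil$, the local linear rate is $L^2\lambda_L^2$. The Nadaraya--Watson rate is $\lambda_L+L^2\lambda_L^2$ if the scores are symmetric and $L\lambda_L$ otherwise. For Gaussian curves, local linear fitting thus improves the rate if and only if $\lambda_k=o(k^{-2})$, that is, if and only if the curves are smoother than Brownian motion. The upper bounds use the Gaussian kernel. The lower bounds cover the usual kernels, all small bandwidths $h$, and all penalties above a power of $h+1/L$. For rougher Gaussian curves and regression functions with a Lipschitz Hessian, the leading errors of the two estimates are opposite, and their average converges faster than either. We also show that the local linear rate is not minimax for prediction.
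\end{abstract}

\textbf{Keywords :} Functional data; Local linear regression; Nadaraya--Watson estimate; Prediction error; Lower bound; Log-concave scores.

\section{Introduction}

\subsection{The data and the model}

Let $H$ be a separable Hilbert space of infinite dimension. We observe $n$ independent pairs $(y_i,X_i)\in\mathbb R\times H$ with
\[
y_i=m(X_i)+\varepsilon_i,\qquad 1\le i\le n .
\]
The curves $X_i$ have a common law $\mu$. The errors are i.i.d., centered, independent of the curves, and have a finite variance $\sigma^2$.

The standard nonparametric estimate of $m$ is the kernel, or Nadaraya--Watson, estimate (Ferraty, Vieu (2006), Ferraty, Mas, Vieu (2007)). Berlinet, Elamine and Mas (2011) replaced the local constant by a local affine function, at the price of an inverse problem. They bounded the mean square error at a point by $h^4+1/(nF(h))$, where $F(h)$ is the probability of the ball of radius $h$ around that point. The known bound for the kernel estimate has $h^2$ in place of $h^4$, so they concluded that the local linear estimate is faster. They also asked whether its rate is minimax, as it is for scalar inputs (Fan (1993)).

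Other local linear estimates were studied by Ba\'illo, Gran\'e (2009), Barrientos-Marin, Ferraty, Vieu (2010), Ferraty, Nagy (2022) and Matsuoka, Torrent (2026). Jirak, Kneip, Meister, Pahl (2025) treat local polynomials for very smooth regression functions. In this literature the advantage over the kernel estimate is supported by upper bounds, bias expansions and simulations. The available lower bounds (Mas (2012), Chagny, Roche (2016), Meister (2016) and, in operator learning, Adcock, Maier, Parhi (2025) and Liu (2026)) apply to all estimates at once, so they do not separate two of them.

There are two reasons to doubt that the rate improves. First, for a multivariate input with a smooth density, both estimates have the same rate at interior points. Second, the points $x_0$ treated by Berlinet, Elamine and Mas are special. For Gaussian curves with eigenelements $(\lambda_k,e_k)$ they satisfy $\sum_k\langle x_0,e_k\rangle^2/\lambda_k^2<\infty$, which almost no curve does. At such points their own bound on the local mean shows that the first order bias of the kernel estimate is already $o(h^2)$.

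We therefore compare the estimates at a new curve $X_0$, drawn from $\mu$ independently of the sample. The criterion is the prediction error
\begin{equation}\label{risk}
\mathcal R(\widehat m)=\sup_{m\in\mathcal M}\E\big(\widehat m(X_0)-m(X_0)\big)^2 ,
\end{equation}
where $\mathcal M$ is a ball of functions with a Lipschitz gradient. For i.i.d.\ log-concave scores and polynomially decaying eigenvalues we prove matching upper and lower bounds for each estimate, under a mild restriction on the penalty. To our knowledge neither rate was known. Local linear fitting improves the rate exactly when the scores are asymmetric or $\lambda_k=o(k^{-2})$.

The next subsection defines the estimates. Section 2 gives the assumptions and Section 3 the results. All proofs are in the last section.

\subsection{The two estimates}

Let $K$ be a kernel on $[0,\infty)$ and $h>0$ a bandwidth. Set
\[
Z_i=X_i-X_0,\qquad K_i=K(\|Z_i\|/h),\qquad p_i=K_i\Big/\sum_{j=1}^nK_j .
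\]
If all the $K_i$ vanish, $(p_i)$ puts mass one on the nearest neighbour of $X_0$. The kernel estimate is $\NW(X_0)=\sum_ip_iy_i$.

For a penalty $\alpha>0$, the local linear estimate $\LL(X_0)$ is the optimal $t$ in
\[
\min_{t\in\mathbb R,\ \varphi\in H}\ \sum_{i=1}^np_i\big(y_i-t-\langle\varphi,Z_i\rangle\big)^2+\alpha\|\varphi\|^2 .
\]
This is the estimate of Berlinet, Elamine and Mas with regularization by penalization. Their parameter $\alpha_n$ equals $\alpha\,n^{-1}\sum_iK_i$. Put
\[
\overline Z=\sum_ip_iZ_i,\qquad \Gamma_n=\sum_ip_i(Z_i-\overline Z)\otimes(Z_i-\overline Z),\qquad \Gamma_n^\dag=(\Gamma_n+\alpha I)^{-1}.
\]
Then
\[
\LL(X_0)=\sum_i\omega_iy_i,\qquad \omega_i=p_i\big(1-\langle Z_i-\overline Z,\Gamma_n^\dag\overline Z\rangle\big),
\]
and, with the convention $0/0=0$,
\begin{equation}\label{lev}
\sum_i\frac{\omega_i^2}{p_i}=1+\langle\Gamma_n\Gamma_n^\dag\overline Z,\Gamma_n^\dag\overline Z\rangle\le1+\frac{\|\overline Z\|^2}{\alpha}.
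\end{equation}
Neither estimate needs a basis of $H$.

\section{Assumptions and framework}

\subsection{Assumptions on the distribution of the curves}

$\mathbf A_1$ : \textit{$X=\sum_{k\ge1}\sqrt{\lambda_k}\,\xi_ke_k$, where $(e_k)$ is an orthonormal basis and the scores $\xi_k$ are i.i.d.\ with mean $0$, variance $1$ and a log-concave density $f$.}\medskip

\noindent$\mathbf A_2$ : \textit{The sequence $(\lambda_k)$ is positive and nonincreasing, and there are $1<a\le b$ and $C_0$ such that}
\[
C_0^{-1}(j/k)^b\le\lambda_k/\lambda_j\le C_0(j/k)^a\qquad(j\le k).
\]

The scores are called symmetric when $f$ is even. We assume no smoothness of $f$ and nothing about the small ball probability.

\begin{example}
Gaussian, uniform, Laplace and logistic scores satisfy $\mathbf A_1$ and are symmetric. Standardized exponential or Gumbel scores satisfy $\mathbf A_1$ and are asymmetric. Assumption $\mathbf A_2$ holds when $\lambda_k\asymp k^{-a}$ with $a>1$, and logarithmic factors are allowed. In $L^2([0,1])$, Brownian motion has $a=2$. Fractional Brownian motion with Hurst index $\mathsf h$ has $a=2\mathsf h+1$ (Bronski (2003)).
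\end{example}

\subsection{Smoothness of the regression function}

The class $\mathcal M$ in (\ref{risk}) consists of the Fr\'echet differentiable functions such that, for all $x,x'\in H$,
\[
|m(x)|\le1,\qquad\|m'(x)\|\le1,\qquad\|m'(x)-m'(x')\|\le\|x-x'\| .
\]
One result uses the subclass $\mathcal M'$ of twice differentiable functions whose Hessian $m''$ is $1$-Lipschitz in operator norm. We write $\mathcal R'$ for the risk (\ref{risk}) over $\mathcal M'$.

\subsection{The kernel and the regularized inverse}

$\mathbf A_3$ : \textit{$K(u)\asymp\kappa(u^2/2)$ on $[0,\infty)$, where $\kappa$ is nonincreasing, left-continuous, log-concave, positive near $0$ and tends to $0$ at infinity.}\medskip

This covers the Gaussian kernel $e^{-u^2/2}$, the triangular and Epanechnikov kernels, and every kernel that is bounded above and below on $[0,1]$ and vanishes elsewhere. Since $\kappa$ is nonincreasing, Chebyshev's sum inequality gives $\|\overline Z\|\le Cn^{-1}\sum_i\|Z_i\|$. All moments of $\|X\|$ are finite, so
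\begin{equation}\label{zbar}
\E\|\overline Z\|^4\le C\quad\text{uniformly in $n$ and $h$.}
\end{equation}

From now on $L=\lceil\log n\rceil$.

\begin{definition}\label{local}
An estimate $\sum_i\omega_iy_i$, with weights depending on $X_0,\dots,X_n$, is a \emph{local smoother with parameters $(K,h,A)$} if, with probability at least $1/2$,
\[
\sum_i\omega_i^2/p_i\le(h+1/L)^{-A}.
\]
\end{definition}

Let $h$ be small and $n$ large. Then $\NW$ is a local smoother. By (\ref{lev}) and (\ref{zbar}), $\LL$ is one with parameters $(K,h,A+1)$ whenever $\alpha\ge(h+1/L)^A$. This remains true for spectral truncation, Tikhonov regularization, or any $\Gamma_n^\dag$ with $\|\Gamma_n^\dag\|\le1/\alpha$ and $\|\Gamma_n\Gamma_n^\dag\|\le1$.

\section{Statement of the results}

The positive constants $c,C$ may depend on the law of $X$, on $\sigma^2$, on $K$ and on the fixed numbers $A,M$ below. They never depend on $n$, $h$ or $m$. Define
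\[
\psi_{\mathrm{LL}}=L^2\lambda_L^2,\qquad
\psi_{\mathrm{NW}}=\begin{cases}\lambda_L+L^2\lambda_L^2&\text{if the scores are symmetric,}\\ L\lambda_L&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{main}
Assume $\mathbf A_1$ and $\mathbf A_2$.
\begin{enumerate}
\item[(i)] Take the Gaussian kernel, $h^2=M\lambda_L$ and $\alpha=L^{-A}$, where $M$ and $A$ are large enough constants. For large $n$,
\[
\mathcal R(\NW)\le C\psi_{\mathrm{NW}},\qquad\mathcal R(\LL)\le C\psi_{\mathrm{LL}}.
\]
\item[(ii)] Let $K$ satisfy $\mathbf A_3$ and let $A>0$. There are $h_0>0$ and $n_0$ such that, for all $n\ge n_0$, $0<h\le h_0$ and $\alpha\ge(h+1/L)^A$,
\[
\mathcal R(\NW)\ge c\,\psi_{\mathrm{NW}},\qquad\mathcal R(\LL)\ge c\,\psi_{\mathrm{LL}}.
\]
\end{enumerate}
Moreover $\psi_{\mathrm{LL}}=o(\psi_{\mathrm{NW}})$ if and only if the scores are asymmetric or $k^2\lambda_k\to0$.
\end{theorem}

The tuning in (i) is allowed in (ii), with $3A$ in place of $A$. Hence $\psi_{\mathrm{NW}}$ and $\psi_{\mathrm{LL}}$ are the exact rates under the best of these tunings. When $\lambda_k\asymp k^{-a}$ they read as follows.
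\[
\begin{array}{l|cc}
&1<a\le2&a>2\\\hline
\text{local linear}&(\log n)^{-2(a-1)}&(\log n)^{-2(a-1)}\\
\text{kernel, symmetric scores}&(\log n)^{-2(a-1)}&(\log n)^{-a}\\
\text{kernel, asymmetric scores}&(\log n)^{-(a-1)}&(\log n)^{-(a-1)}
\end{array}
\]
For Brownian motion both rates are $(\log n)^{-2}$. For fractional Brownian motion the local linear estimate is faster exactly when the Hurst index exceeds $1/2$.

\begin{remark}
The threshold can be understood as follows. The neighbours of $X_0$ lie at a distance $r$ with $r^2\asymp L\lambda_L$. Their barycentre is also at a distance of order $r$ from $X_0$, as it would be at a boundary point in finite dimension. This displacement is spread over about $L$ coordinates of size $\sqrt{\lambda_L}$. With asymmetric scores it has a systematic direction, and the first order bias has size $r$. With symmetric scores its signs are random, and a fixed gradient sees only $\sqrt{\lambda_L}$. Removing this term helps only if it dominates the second order bias $r^2$, that is, if $L^2\lambda_L\to0$.
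\end{remark}

Two of the lower bounds hold for much larger families of estimates.

\begin{proposition}\label{low}
Assume $\mathbf A_1$ and $\mathbf A_2$, and let $n$ be large.
\begin{enumerate}
\item[(i)] Under $\mathbf A_3$, every local smoother with parameters $(K,h,A)$ and $h\le h_0(K,A)$ has risk at least $cL^2\lambda_L^2$.
\item[(ii)] The same bound holds for every estimate, linear or not, that uses only the responses of the $\lfloor n^{c}\rfloor$ nearest neighbours of $X_0$, where $c>0$ is small enough.
\item[(iii)] Every estimate $\sum_i\omega_iy_i$ whose weights depend on $X_0,\dots,X_n$, are nonnegative and sum to one has risk at least $c\lambda_L$.
\end{enumerate}
\end{proposition}

So no local smoother, whatever polynomial degree it fits, has a better rate over $\mathcal M$ than the local linear estimate.

\begin{remark}
Parts (i) and (ii) hold because the neighbours of a typical curve are not typical: they have too little energy in one band of frequencies. The tendency of neighbours to lie near the centre is known in high dimension as hubness (Radovanovi\'c, Nanopoulos, Ivanovi\'c (2010)). The failure of the density theorem for Gaussian measures (Preiss (1981)) is a related phenomenon.
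\end{remark}

For rough Gaussian curves the two estimates share more than a rate. The local linear correction is about twice as large as it should be, so it reverses the sign of the error.

\begin{theorem}\label{mirror}
Let $X$ be centered and Gaussian and assume $\mathbf A_2$. With the tuning of Theorem \ref{main}(i) and for large $n$,
\[
\mathcal R'\Big(\frac{\NW+\LL}2\Big)\le C\big(\lambda_L+L^3\lambda_L^3\big).
\]
If $k^2\lambda_k\to\infty$, this bound is $o(L^2\lambda_L^2)$, whereas $\mathcal R'(\NW)\asymp\mathcal R'(\LL)\asymp L^2\lambda_L^2$.
\end{theorem}

\begin{remark}
In finite dimension, with design density $g$, the two leading biases add up to $h^2(\Delta m+\langle\nabla\log g,\nabla m\rangle)$. This self-adjoint operator also appears in Coifman, Lafon (2006). For rough curves its two terms are large and nearly cancel.
\end{remark}

We turn to the minimax question. For Gaussian curves with $\lambda_k\asymp k^{-a}$, centered balls satisfy $-\log F(h)\asymp h^{-2/(a-1)}$. The rate $h^4$ with $h^4F(h)=1/n$, found by Berlinet, Elamine and Mas, is then of order $\psi_{\mathrm{LL}}$. For prediction it can be beaten.

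\begin{proposition}\label{part}
Under $\mathbf A_1$ and $\mathbf A_2$ there is a piecewise affine least squares estimate $\widetilde m$, built from $(\lambda_k,e_k)$, such that for large $n$
\[
\mathcal R(\widetilde m)\le CL\lambda_L^2=C\psi_{\mathrm{LL}}/L .
\]
\end{proposition}

This statement concerns the risk (\ref{risk}) and says nothing about the minimax risk at a single fixed point.

\section{Conclusion}

Under $\mathbf A_1$ and $\mathbf A_2$, the gain from local linear fitting is decided by the symmetry of the scores and by the behaviour of $k^2\lambda_k$. With asymmetric scores the rate of the kernel estimate is squared. With symmetric scores the gain is smaller, and it disappears for curves as rough as Brownian motion.

Some questions remain. Our upper bounds are proved for the Gaussian kernel only, so we do not show that compactly supported kernels attain the lower bounds. Theorem \ref{main}(ii) concerns deterministic bandwidths and excludes extremely small penalties. Constants are not identified, and one estimate may well be preferable in practice when the rates agree. Dependent scores are not treated.

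\section{Proofs}

With the Gaussian kernel, the weighted sample around $X_0$ imitates a product measure, which we study one coordinate at a time. The upper bounds follow from a bias computation under this measure. For the lower bounds we show that it lives on a set far from $X_0$, and that every kernel in $\mathbf A_3$ inherits this property.

A log-concave density on the line is bounded and has exponential tails. We also use the following published results.
\begin{itemize}
\item[(F1)] A log-concave law on the line with variance $v$ satisfies $\Var g\le12\,v\,\E(g')^2$ for smooth $g$ (Bobkov (1999)).
\item[(F2)] If a law on a Euclidean space has a density equal to $e^{-\gamma\|x\|^2/2}$ times a log-concave function, then $\PP(g\ge\E g+t)\le e^{-\gamma t^2/2}$ for every $1$-Lipschitz $g$ and $t\ge0$ (Bobkov, Ledoux (2000)).
\item[(F3)] Let the covariate be finite dimensional, the regression function $m$ bounded by $1$ and the conditional variance bounded by $V$. Least squares over a linear space $\mathcal F$, truncated to $[-1,1]$, has prediction error at most $C\max(V,1)\dim(\mathcal F)(1+\log n)/n+8\inf_{g\in\mathcal F}\E(g(X)-m(X))^2$, with $C$ universal (Gy\"orfi, Kohler, Krzy\.zak, Walk (2002), Theorem 11.3).
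\end{itemize}

\subsection{Preliminary results}

For $\gamma\ge\gamma_0=1/\lambda_1$ set
\[
\tau_k=\gamma\lambda_k,\qquad d=\sum_k\min(1,\tau_k),\qquad r^2=\frac d\gamma=\sum_k\min(\lambda_k,1/\gamma).
\]
Let $N$ be the last index with $\tau_N\ge1$. Note that $d\ge1$ and that $r$ decreases to $0$ as $\gamma\to\infty$. No constant below depends on $\gamma$.

\begin{lemma}\label{eig}
We have $\tau_N\asymp1$, $d\asymp N$, $r^2\asymp N\lambda_N$, $\gamma\le Cd^{\,b}$, and $\sum_k\log^q(1+\tau_k)\le Cd$ for $q=1,2$.
\end{lemma}

\pf{Proof}By $\mathbf A_2$, $1\le\tau_N\le C\tau_{N+1}\le C$. Hence $\tau_k\le C(N/k)^b$ for $k\le N$ and $\tau_k\le C(N/k)^a$ for $k>N$. Summing gives $N\le d\le CN$ and the last claim. Finally $\gamma\asymp1/\lambda_N\le CN^b$.\fin

For $\tau\ge0$ put $\Phi_\tau(t)=\int f(y)e^{-\tau(y-t)^2/2}dy$. Let $\xi$ have density $f$. Given $\xi=t$, let $\eta$ have density $f(y)e^{-\tau(y-t)^2/2}/\Phi_\tau(t)$. Write $u_\tau=-\log\Phi_\tau(\xi)\ge0$.

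\begin{lemma}\label{one}
The following statements hold.
\begin{enumerate}
\item[(a)] $\E|\eta-\xi|^q\le C_q\min(1,\tau^{-q/2})$ for every $q\ge1$.
\item[(b)] $\E\Phi_\tau(\xi)^{-1/2}\le C(1+\tau)^{1/2}$, $\log\E e^{u_\tau/4}\le C\log(1+\tau)$ and $\E u_\tau^2\le C\log^2(1+\tau)$.
\item[(c)] If $f$ is even, then $g=\E(\eta-\xi\mid\xi)$ is centered and $\E|\xi g|\le C\min(1,1/\tau)$.
\item[(d)] $\E\eta$ and $\E\eta^2$ are continuous in $\tau$. There is $\tau_*>0$ such that $\E\eta^2<1$ on $(0,\tau_*]$ and, if $f$ is not even, $\E\eta\ne0$ on $(0,\tau_*]$.
\end{enumerate}
\end{lemma}

\pf{Proof}(a) The weight decreases with $|y-t|$, so for all $\tau\ge0$
\begin{equation}\label{assoc}
\E(|\eta-t|^q\mid\xi=t)\le\int|y-t|^qf(y)\,dy\le C_q(1+|t|)^q .
\end{equation}
This settles $\tau\le1$. For $\tau\ge1$, cut the line into intervals $\mathcal I$ of length $\tau^{-1/2}$. For $t\in\mathcal I$ we have $\Phi_\tau(t)\ge e^{-1/2}\PP(\xi\in\mathcal I)$. Therefore
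\[
\E|\eta-\xi|^q\le e^{1/2}\sup_y\sum_{\mathcal I}\sup_{t\in\mathcal I}|y-t|^qe^{-\tau(y-t)^2/2}\le C_q\tau^{-q/2}.
\]

(b) For $\tau\ge1$ the exponential tails of $f$ give
\begin{equation}\label{cells}
\sum_{\mathcal I}\PP(\xi\in\mathcal I)^{1/2}\le C\tau^{1/2}.
\end{equation}
Hence $\E e^{u_\tau/2}\le C\tau^{1/2}$, which implies the three bounds. For $\tau\le1$ we have $u_\tau\le u_1$, and $u_\tau\le\tau(1+\xi^2)/2$ by Jensen's inequality. These give the first and third bounds. The second follows from $\E e^{u_\tau/4}-1\le\E(u_\tau e^{u_1/4})\le C\tau$.

(c) The variable $g$ is an odd function of $\xi$, so it is centered. For $\tau\le1$ use (a). For $\tau\ge1$ let $f_\tau$ be the convolution of $f$ with $N(0,1/\tau)$. It is even and log-concave, and $g=f_\tau'(\xi)/(\tau f_\tau(\xi))$. Fix $t_0>0$ with $f(t_0)>0$. For $t\ge0$, unimodality gives $f\ge f(t)f(t_0)/f(0)$ on $[t-t_0,t]$. Thus $f_\tau\ge cf$ everywhere, and
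\[
\E|\xi g|\le\frac C\tau\int|tf_\tau'(t)|\,dt=\frac C\tau .
\]

(d) Let $G$ be a polynomial. The $j$th derivative in $\tau$ of $\E(G(\eta)\mid\xi=t)$ is the conditional joint cumulant of $G(\eta)$ and $j$ copies of $t\eta-\eta^2/2$. By (\ref{assoc}) it is bounded by a polynomial in $|t|$, uniformly in $\tau\ge0$. So $\E G(\eta)$ is smooth on $[0,\infty)$. At $\tau=0$ the variables $\xi$ and $\eta$ are independent with density $f$. The derivative of $\E\eta^2$ at $0$ is therefore $-\Var(\xi^2)/2<0$.

The $j$th derivative of $\E\eta$ at $0$ is a linear combination of products of moments of $f$ whose orders add up to $2j+1$. Each product contains an odd moment. Since $t$ occurs with a power at most $j$, the moment of order $2j+1$ appears only in the term $(-1/2)^j\E\xi^{2j+1}$. The density $f$ is determined by its moments. If it is not even, it has a first nonzero odd moment, of order $2j+1\ge3$. The $j$th derivative of $\E\eta$ at $0$ is then the first nonzero one, which proves the claim.\fin

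We now define an ideal neighbour $X^*$ of $X_0$. Given $X_0=x$, it has the law
\[
\nu_x(dx')=e^{U(x)-\gamma\|x'-x\|^2/2}\mu(dx'),
\]
where $U(x)$ is the normalizing term. We write $\E_x$ and $\Cov_x$ for moments under $\nu_x$, and set $Z=X^*-X_0$, $S=\|Z\|^2/2$ and $U=U(X_0)$.

The weight factorizes over the coordinates. So the pairs of scores $(\xi_k,\eta_k)$ of $(X_0,X^*)$ are independent, with the law of Lemma \ref{one} for $\tau=\tau_k$, and $U=-\sum_k\log\Phi_{\tau_k}(\xi_k)$. Lemmas \ref{eig} and \ref{one} and Minkowski's inequality give, for $q\ge1$,
\begin{equation}\label{mom}
\E\|Z\|^{2q}\le C_qr^{2q},\qquad\E e^{U/4}\le e^{Cd},\qquad\Var U+\Var(\gamma S)\le Cd .
\end{equation}

By $\mathbf A_2$ we can fix an integer $j_0$ such that, on the band $B=\{k:j_0N<k\le2j_0N\}$, the $\tau_k$ stay in a fixed compact subset of $(0,\tau_*]$. Let $P$ be the orthogonal projection on this band and put
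\[
\ell^2=\sum_{k\in B}\lambda_k\asymp r^2,\qquad e=\pm\frac1\ell\sum_{k\in B}\sqrt{\lambda_k}\,e_k .
\]
The unit vector $e$ is used only for asymmetric scores, and its sign is that of $\E\eta$ on $(0,\tau_*]$. \emph{For symmetric scores, all conditions below that involve $e$ are omitted.} By Lemma \ref{one}(d) there is a fixed $\delta\in(0,1/4)$ with
\[
\E\|PX^*\|^2\le(1-4\delta)^2\ell^2,\qquad\E\langle X^*,e\rangle\ge4\delta\ell .
\]
Define two deterministic sets:
\begin{align*}
D_0&=\{x:\|Px\|\ge(1-\delta)\ell,\ \langle x,e\rangle\le\delta\ell\},\\
D_1&=\{x:\|Px\|\le(1-2\delta)\ell,\ \langle x,e\rangle\ge2\delta\ell\}.
\end{align*}

\begin{lemma}\label{atyp}
There is $\theta>0$ such that, with probability at least $1-C/d$, the point $x=X_0$ satisfies
\[
x\in D_0,\quad\nu_x(D_1^c)\le2e^{-10\theta d},\quad|U(x)-\E U|\le\theta d,\quad\nu_x\big(\gamma|S-\E S|\le\theta d\big)\ge\tfrac12 .
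\]
\end{lemma}

\pf{Proof}We have $\sum_B\lambda_k^2\le C\ell^4/d$, and the fourth moments of the $\xi_k$ and $\eta_k$ are bounded. As functions of $x=X_0$, the variables $\|Px\|^2$ and $\E_x\|PX^*\|^2$ thus have variance at most $C\ell^4/d$. Likewise $\langle x,e\rangle$ and $\E_x\langle X^*,e\rangle$ have variance at most $C\ell^2/d$. By Chebyshev's inequality, with probability at least $1-C/d$,
\[
x\in D_0,\qquad\E_x\|PX^*\|\le(1-3\delta)\ell,\qquad\E_x\langle X^*,e\rangle\ge3\delta\ell .
\]
Apply (F2) to the law of $PX^*$ under $\nu_x$. It gives $\nu_x(D_1^c)\le2e^{-\gamma\delta^2\ell^2/2}$. Since $\gamma\ell^2\asymp d$, this defines $\theta$. The last two properties follow from (\ref{mom}) by the inequalities of Chebyshev and Markov.\fin

Next we pass from the ideal neighbour to the sample. Put
\[
s=s(\gamma)=\E S+\theta d/\gamma,\qquad I=I(\gamma)=\E U-\gamma s .
\]
The functions $s$, $I$ and $d$ are continuous in $\gamma$, because the series defining them converge locally uniformly. The quantity $I+\theta d=\E U-\gamma\E S$ is a mean relative entropy. So it is nonnegative, and it is at most $Cd$ by (\ref{mom}). Hence $I+4\theta d\asymp d$.

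For large $n$ let $\gamma_n$ be the smallest $\gamma\ge\gamma_0$ with $I+4\theta d=\log n$. Then $d(\gamma_n)\asymp L$, and Lemma \ref{eig} gives
\begin{equation}\label{ell}
\ell^2\asymp r^2(\gamma)\ge r^2(\gamma_n)\asymp L\lambda_L\qquad(\gamma_0\le\gamma\le\gamma_n).
\end{equation}
Write $S_i=\|Z_i\|^2/2$ and let $N_s$ be the number of indices $i$ with $S_i\le s$.

\begin{lemma}\label{samp}
Let $\gamma_0\le\gamma\le\gamma_n$. With probability at least $1-C/d$,
\[
X_0\in D_0,\qquad N_s\ge\tfrac14e^{\theta d},\qquad\Sigma:=\sum_{i:\,X_i\notin D_1}e^{-\gamma(S_i-s)}\le e^{-\theta d}N_s ,
\]
and, if $\gamma=\gamma_n$, every $X_i$ with $S_i\le s$ belongs to $D_1$.
\end{lemma}

\pf{Proof}Condition on $X_0=x$, with $x$ as in Lemma \ref{atyp}. Changing measure from $\mu$ to $\nu_x$ gives
\begin{align*}
\E(N_s\mid x)&=n\,\E_x\big(e^{\gamma S-U(x)}1_{S\le s}\big)\ge\tfrac12ne^{-I-3\theta d},\\
\E(\Sigma\mid x)&=ne^{\gamma s-U(x)}\nu_x(D_1^c)\le2ne^{-I-9\theta d}.
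\end{align*}
Also $ne^{-I}\ge e^{4\theta d}$, with equality at $\gamma_n$. Apply Chebyshev's inequality to the binomial variable $N_s$ and Markov's inequality to $\Sigma$. Outside an event of probability $Ce^{-\theta d}$,
\[
N_s\ge\tfrac14ne^{-I-3\theta d},\qquad\Sigma\le\tfrac14ne^{-I-8\theta d}.
\]
The displayed claims follow. At $\gamma_n$ we get $\Sigma<1$, so no term of $\Sigma$ has $S_i\le s$.\fin

The next lemma covers all small bandwidths, including those for which only a few curves receive any weight.

\begin{lemma}\label{kern}
Assume $\mathbf A_3$, and let $h$ be small and $n$ large. There is a deterministic $\gamma\in[\gamma_0,\gamma_n]$ with $d\ge c\min(h^{-2/b},L)$ such that, with probability at least $1-C/d$,
\[
X_0\in D_0\qquad\text{and}\qquad\sum_{i:\,X_i\notin D_1}p_i\le Ce^{-\theta d}.
\]
\end{lemma}

\pf{Proof}Put $\kappa_h(t)=\kappa(t/h^2)$, so that $K_i\asymp\kappa_h(S_i)$. Let $\beta(t)$ be the right derivative of $-\log\kappa_h$, with $\beta(t)=\infty$ if $\kappa_h$ vanishes to the right of $t$. The function $\beta$ is nondecreasing. Since $\kappa$ tends to $0$, there are $t_1,\beta_1>0$, depending only on $\kappa$, such that $\beta(t)\ge\beta_1/h^2$ for $t\ge t_1h^2$. As $s(\gamma')\ge\theta/\gamma'$, we get $\beta(s(\gamma'))\ge\gamma'$ whenever $\gamma_0\le\gamma'\le c/h^2$. Define
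\[
\gamma=\sup\{\gamma'\in[\gamma_0,\gamma_n]:\beta(s(\gamma'))\ge\gamma'\},\qquad s=s(\gamma).
\]
Then $\gamma\ge\min(c/h^2,\gamma_n)$, and Lemma \ref{eig} gives the lower bound on $d$.

By continuity of $s(\cdot)$ we have $\beta(s+)\ge\gamma$. Therefore
\begin{equation}\label{tan}
\kappa_h(t)\le\kappa_h(s)\,e^{-\gamma(t-s)}
\end{equation}
for $t\ge s$. If $\gamma<\gamma_n$, then also $\beta(s-)\le\gamma$, and by left-continuity (\ref{tan}) holds for all $t\ge0$.

Work on the event of Lemma \ref{samp}. Whether $\gamma<\gamma_n$ or $\gamma=\gamma_n$, (\ref{tan}) applies to $t=S_i$ for every $X_i\notin D_1$. Thus
\[
\sum_{i:\,X_i\notin D_1}\kappa_h(S_i)\le\kappa_h(s)\Sigma\le e^{-\theta d}\kappa_h(s)N_s\le e^{-\theta d}\sum_i\kappa_h(S_i).
\]
This proves the claim unless all the $K_i$ vanish. In that case $\kappa_h(s)=0$, because $N_s\ge1$. Then (\ref{tan}) fails at $t=0$, so $\gamma=\gamma_n$ and the nearest neighbour of $X_0$ lies in $D_1$.\fin

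\subsection{Derivation of the main results}

In the next two subsections the tuning is that of Theorem \ref{main}(i), and $\gamma=h^{-2}=1/(M\lambda_L)$. Since $\lambda_N\ge M\lambda_L$, assumption $\mathbf A_2$ gives $d\le CM^{-1/b}L$, with $C$ independent of $M$. For fixed $M$ it follows that
\begin{equation}\label{tune}
1/\gamma\le C\lambda_L,\qquad r^2\le CL\lambda_L,\qquad\gamma\le CL^b .
\end{equation}
Let $z=\E_xZ$, with coordinates $z_k$. The covariance operator $\Gamma$ of $\nu_x$ is diagonal, with entries $v_k$. The population versions of the two estimates are
\[
T_0(x)=\E_xm(X^*),\qquad T_1(x)=T_0(x)-\sum_k\frac{z_k}{v_k+\alpha}\Cov_x\big(\langle X^*,e_k\rangle,m(X^*)\big).
\]

\subsubsection{Variance term}

\begin{proposition}\label{var}
If $M$ is large enough, then for every $q$, uniformly over $\mathcal M$,
\[
\E(\NW-T_0)^2(X_0)+\E(\LL-T_1)^2(X_0)=O(L^{-q}).
\]
\end{proposition}

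\pf{Proof}The vectors $\Psi_i=K_i\,(1,Z_i,Z_i\otimes Z_i,m(X_i),m(X_i)Z_i)$ take values in a Hilbert space. They are uniformly bounded once $\gamma\ge1$, and they are i.i.d.\ given $X_0$. Let $\Omega$ be the event
\[
e^{-U}\ge n^{-1/4},\qquad\|X_0\|\le L,\qquad\Big\|\frac1n\sum_i\Psi_i-\E(\Psi_1\mid X_0)\Big\|\le n^{-3/8}.
\]
By (\ref{mom}), the first condition fails with probability at most $n^{-1/16}e^{Cd}$, which is below $n^{-1/32}$ for large $M$. The third fails with probability at most $Cn^{-1/4}$. Since $\|X_0\|$ has all moments, $\PP(\Omega^c)=O(L^{-q})$ for every $q$.

On $\Omega$, divide by the first component of the sample mean, whose conditional expectation is $e^{-U}$. The $p$-weighted means of the other components are then within $CL^2n^{-1/8}$ of their means under $\nu_{X_0}$, which are at most $CL^2$. Also
\[
\|(\Gamma_n+\alpha I)^{-1}-(\Gamma+\alpha I)^{-1}\|\le\alpha^{-2}\|\Gamma_n-\Gamma\| .
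\]
So $\sum_ip_im(X_i)$ and $\sum_i\omega_im(X_i)$ are within $L^Cn^{-1/8}$ of $T_0(X_0)$ and $T_1(X_0)$. Moreover $\max_ip_i\le2n^{-3/4}$ on $\Omega$. By (\ref{lev}), the noise adds a conditional variance of at most $2\sigma^2n^{-3/4}(1+\|\overline Z\|^2/\alpha)$.

Off $\Omega$, (\ref{lev}) bounds the conditional second moment of each estimate by $C(1+\|\overline Z\|^2/\alpha)$. In the same way $T_0^2+T_1^2\le2(1+\|z\|^2/\alpha)$. The Cauchy--Schwarz inequality, (\ref{zbar}) and (\ref{mom}) finish the proof.\fin

\subsubsection{Bias term}

Here $x=X_0$ is random, with coordinates $x_k$. Write
\[
m(x')=m(x)+\langle m'(x),x'-x\rangle+R(x'),
\]
so that $|R(x')|\le\|x'-x\|^2/2$ and $\|R'(x')\|\le\|x'-x\|$. Put $z^\alpha=\alpha(\Gamma+\alpha I)^{-1}z$.

\begin{proposition}\label{bll}
If $A$ is large enough, then $\E\|z^\alpha\|^2\le Cr^6$ and $\E(T_1(x)-m(x))^2\le Cr^4$.
\end{proposition}

\pf{Proof}The conditional density of $\eta_k$ is at most $\|f\|_\infty/\Phi_{\tau_k}(\xi_k)$. Hence $v_k\ge c\lambda_k\Phi_{\tau_k}(\xi_k)^2$. Fix $\epsilon\in(0,1/8]$ with $a(1-\epsilon)>1$. By Lemma \ref{one}(a) and (b),
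\[
\E\|z^\alpha\|^2\le\sum_k(\E z_k^4)^{1/2}\big(\E(\alpha/v_k)^{2\epsilon}\big)^{1/2}\le C\gamma^{1/4}\alpha^\epsilon\sum_k\lambda_k^{1-\epsilon}.
\]
The series converges, and $r^2\ge1/\gamma$. By (\ref{tune}), the first claim holds when $A\ge4b/\epsilon$.

Inserting the expansion of $m$ in $T_1$ gives
\begin{equation}\label{dec}
T_1(x)-m(x)=\langle m'(x),z^\alpha\rangle+\E_xR(X^*)-\sum_k\frac{z_k}{v_k+\alpha}\Cov_x\big(X_k^*,R(X^*)\big),
\end{equation}
where $X_k^*=\langle X^*,e_k\rangle$. The law of $X_k^*$ under $\nu_x$ is log-concave. By (F1),
\[
|\Cov_x(X_k^*,g(X_k^*))|\le\sqrt{12}\,v_k\big(\E_xg'(X_k^*)^2\big)^{1/2}.
\]
The Riesz theorem provides a function $w_k$ with $\E_xw_k(X_k^*)^2\le12v_k^2$ and $\Cov_x(X_k^*,g(X_k^*))=\E_x(w_kg')(X_k^*)$. This is the construction of Stein kernels in Courtade, Fathi, Pananjady (2019).

Since $\nu_x$ is a product measure, $\Cov_x(X_k^*,R(X^*))=\E_x\big(w_k(X_k^*)\,\partial_kR(X^*)\big)$. The sum in (\ref{dec}) is therefore bounded in absolute value by
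\[
\Big(\sum_k\frac{12\,z_k^2v_k^2}{(v_k+\alpha)^2}\Big)^{1/2}\big(\E_x\|R'(X^*)\|^2\big)^{1/2}\le\sqrt{12}\,\E_x\|Z\|^2 .
\]
So $|T_1(x)-m(x)|\le\|z^\alpha\|+C\E_x\|Z\|^2$, and (\ref{mom}) concludes.\fin

\begin{proposition}\label{bnw}
We always have $\E(T_0(x)-m(x))^2\le Cr^2$. For symmetric scores, $\E(T_0(x)-m(x))^2\le C(1/\gamma+r^4)$.
\end{proposition}

\pf{Proof}The first bound follows from (\ref{mom}), since $m$ is $1$-Lipschitz. For the second, $T_0(x)-m(x)=\langle m'(x),z\rangle+\E_xR(X^*)$, and the last term has mean square at most $Cr^4$.

Each $z_k$ is a function of $x_k$ alone. By Lemma \ref{one}(a) and (c),
\[
\E z_k=0,\qquad\E z_k^2\le\frac C\gamma,\qquad\E z_k^2x_k^2\le\frac{C\lambda_k}\gamma,\qquad\sum_k\E|z_kx_k|\le Cr^2 .
\]
Let $G_k=\partial_km(x-x_ke_k)$. It does not depend on $x_k$, and $|\partial_km(x)-G_k|\le|x_k|$. By Fatou's lemma it is enough to bound finite partial sums. First, by independence,
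\[
\E\Big(\sum_kz_k(\partial_km(x)-G_k)\Big)^2\le\Big(\sum_k\E|z_kx_k|\Big)^2+\sum_k\E z_k^2x_k^2\le C(r^4+1/\gamma).
\]
Next expand $\E(\sum_kz_kG_k)^2$. The diagonal terms add up to
\[
\sum_k\E z_k^2\,\E G_k^2\le\frac C\gamma\Big(2+2\sum_k\lambda_k\Big).
\]
For $j\ne k$ let $\check x=x-x_je_j-x_ke_k$, and write $G_j=\partial_jm(\check x)+\Delta_j$ and $G_k=\partial_km(\check x)+\Delta_k$. Then $|\Delta_j|\le|x_k|$ and $|\Delta_k|\le|x_j|$. The product $\partial_jm(\check x)G_k$ does not depend on $x_k$, and $\Delta_j\partial_km(\check x)$ does not depend on $x_j$. As $z_j$ and $z_k$ are centered,
\[
|\E z_jz_kG_jG_k|=|\E z_jz_k\Delta_j\Delta_k|\le\E|z_jx_j|\,\E|z_kx_k| .
\]
These terms add up to at most $Cr^4$.\fin

Theorem \ref{main}(i) follows from (\ref{tune}) and Propositions \ref{var}, \ref{bll} and \ref{bnw}.

\subsubsection{Lower bounds}

For an estimate that is linear in the responses, the mean square error is at least $\E(\sum_i\omega_im(X_i)-m(X_0))^2$. We may therefore ignore the noise for such estimates.

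\pf{Proof of Proposition \ref{low}}(i) Take $\gamma$ from Lemma \ref{kern}. Note that $d$ is as large as we wish when $h_0$ is small and $n$ is large. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1-2\delta]$ and to $1$ on $[1-\delta,\infty)$. For a small constant $c_1$, the function
\[
m_1(x)=c_1\ell^2\chi(\|Px\|/\ell)
\]
belongs to $\mathcal M$. It vanishes on $D_1$ and equals $c_1\ell^2$ on $D_0$.

The events of Definition \ref{local} and Lemma \ref{kern} hold together with probability at least $1/4$. On their intersection the Cauchy--Schwarz inequality gives
\[
\Big|\sum_i\omega_im_1(X_i)\Big|\le c_1\ell^2\big(C(h+1/L)^{-A}e^{-\theta d}\big)^{1/2}\le c_1\ell^2/2 ,
\]
because $(h+1/L)^{-1}$ is bounded by a power of $d$. The risk is thus at least $c\ell^4$, and (\ref{ell}) concludes.

(ii) Take $\gamma=\gamma_n$ and the corresponding $m_1$. On the event of Lemma \ref{samp} we have $N_s\ge n^c$, so the $\lfloor n^c\rfloor$ nearest neighbours of $X_0$ lie in $D_1$. With the same noise, their responses are identical under $m=m_1$ and $m=0$. The two targets differ by $c_1\ell^2$, so one of the two mean square errors is at least $c\ell^4$.

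(iii) Let $J=j_1L$, with $j_1$ a large integer. For $J<k\le2J$ put $g_k=\tanh\langle\cdot,e_k\rangle\in\mathcal M$ and
\[
\zeta_{ik}=\lambda_k^{-1/2}\big(g_k(X_i)-\E g_k(X)\big),\qquad0\le i\le n .
\]
These variables are independent, centered and uniformly subexponential. Also $\E|\zeta_{ik}|\to\E|\xi|=:4c_2$ as $k\to\infty$. Given $X_0$, Bernstein's inequality shows that, for $i\ge1$ and large $j_1$,
\[
\PP\Big(\sum_k\operatorname{sign}(\zeta_{0k})\zeta_{ik}>c_2J\Big)\le e^{-cJ}\le n^{-2}.
\]
With probability tending to one, none of these $n$ events occurs and $\sum_k|\zeta_{0k}|\ge2c_2J$. Since the weights are nonnegative and sum to one, we then have
\[
\frac1J\sum_k\Big|\zeta_{0k}-\sum_i\omega_i\zeta_{ik}\Big|\ge c_2 .
\]
The average of the mean square errors over the functions $g_k$ is therefore at least $c\lambda_{2J}\asymp\lambda_L$.\fin

\pf{Proof of Theorem \ref{main}(ii)}Both estimates are local smoothers, so both risks are at least $cL^2\lambda_L^2$. Proposition \ref{low}(iii) adds $\mathcal R(\NW)\ge c\lambda_L$. It remains to treat $\NW$ with asymmetric scores.

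Take $\gamma$ from Lemma \ref{kern} and $m=\tanh\langle\cdot,e\rangle\in\mathcal M$. On the event of that lemma,
\[
\sum_ip_im(X_i)-m(X_0)\ge\tanh(2\delta\ell)-Ce^{-\theta d}-\delta\ell\ge\delta\ell/2 .
\]
The last step holds for large $d$, because $\ell$ is then small and $\ell^2\ge c/\gamma\ge cd^{-b}$. By (\ref{ell}), $\mathcal R(\NW)\ge cL\lambda_L$.

The final assertion of the theorem follows from the formulas for the rates, since $L\lambda_L\to0$.\fin

\subsubsection{The averaged estimate and the piecewise affine estimate}

\pf{Proof of Theorem \ref{mirror}}Return to $\gamma=h^{-2}$ and put $b_k=1/(1+\tau_k)$. The law $\nu_x$ is now Gaussian, with
\[
z_k=-b_kx_k,\qquad v_k=b_k\lambda_k\le1/\gamma,\qquad\Cov_x(X_k^*,m(X^*))=v_k\E_x\partial_km(X^*).
\]
Hence $T_1(x)=T_0(x)-\langle z,\E_xm'(X^*)\rangle+O(\|z^\alpha\|)$. For $m\in\mathcal M'$, Taylor's formula at $x$ gives
\begin{align*}
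T_0(x)-m(x)&=\langle m'(x),z\rangle+\tfrac12\langle m''(x)z,z\rangle+\tfrac12\sum_kv_k\partial_{kk}m(x)+O(\E_x\|Z\|^3),\\
\langle z,\E_xm'(X^*)\rangle&=\langle m'(x),z\rangle+\langle m''(x)z,z\rangle+O(\E_x\|Z\|^3).
\end{align*}
Subtracting the second line from twice the first, we obtain
\[
T_0(x)+T_1(x)-2m(x)=\Lambda(x)+O\big(\E_x\|Z\|^3+\|z^\alpha\|\big),
\]
where $\Lambda(x)=\sum_kb_k\big(\lambda_k\partial_{kk}m(x)-x_k\partial_km(x)\big)$. Gaussian integration by parts yields the usual identity
\[
\E\Lambda^2=\sum_kb_kv_k\E(\partial_km)^2+\sum_{j,k}v_jv_k\E(\partial_{jk}m)^2\le\frac1\gamma\Big(1+\sum_k\lambda_k\Big).
\]
Here we used $\sum_j(\partial_{jk}m)^2=\|m''e_k\|^2\le1$. The first claim now follows from (\ref{mom}), (\ref{tune}) and Propositions \ref{var} and \ref{bll}.

Suppose that $k^2\lambda_k\to\infty$. Theorem \ref{main}(i) bounds both individual risks by $CL^2\lambda_L^2$. For the converse take the band given by Lemma \ref{kern} and $m(x)=c_3(1-e^{-\|Px\|^2})$, which lies in $\mathcal M'$ for small $c_3$. On the event of that lemma,
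\[
m(X_0)-\sum_ip_im(X_i)\ge c_3\big(e^{-(1-2\delta)^2\ell^2}-e^{-(1-\delta)^2\ell^2}\big)-Ce^{-\theta d}\ge c\ell^2 .
\]
For this $m$, the error of $\NW$ has $L^2$ norm at least $cL\lambda_L$. The sum of the two errors has norm $o(L\lambda_L)$. The triangle inequality gives the same lower bound for $\LL$.\fin

\pf{Proof of Proposition \ref{part}}We bound the approximation error by a Poincar\'e inequality and not by the diameter of the cells. This is in the spirit of the Sobolev-type bounds used in operator learning (see Liu (2026)).

Let $k_0=\lceil c_4L\rceil$, with $c_4$ small. Partition $H$ by cutting each of the first $k_0$ coordinates into intervals of length $\sqrt{\lambda_{k_0}}$. By (\ref{cells}) and $\mathbf A_2$, the cells $Q$ satisfy
\[
\sum_Q\mu(Q)^{1/2}\le\prod_{k\le k_0}C(\lambda_k/\lambda_{k_0})^{1/2}\le e^{Ck_0}\le n^{1/8}.
\]
Keep the cells with $\mu(Q)\ge n^{-1/2}$. There are at most $n^{1/2}$ of them, and the others have total mass at most $n^{-1/8}$. Let $J=\lceil n^{1/4}\rceil$. Let $\mathcal F$ consist of the functions that are affine in the first $J$ coordinates on each kept cell and vanish elsewhere. Then $\dim\mathcal F\le Cn^{3/4}$.

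Given $X\in Q$, the coordinates of $X$ are independent and log-concave. Each has variance at most $\lambda_{k_0}$, and the variances add up to at most $Ck_0\lambda_{k_0}$. By (F1) and tensorization, the conditional law has Poincar\'e constant at most $12\lambda_{k_0}$. If $x_Q$ is its mean, then
\[
\Var\big(m(X)-\langle m'(x_Q),X\rangle\mid Q\big)\le12\lambda_{k_0}\E\big(\|X-x_Q\|^2\mid Q\big)\le Ck_0\lambda_{k_0}^2 .
\]
The coordinates beyond $J$ contribute a variance of at most $\lambda_J$ to the linear part. Therefore
\[
\inf_{g\in\mathcal F}\E(g(X)-m(X))^2\le CL\lambda_L^2+2\lambda_J+n^{-1/8}.
\]

Let $\widetilde m$ be the truncated least squares estimate over $\mathcal F$. Apply (F3) with the first $J$ coordinates as covariate. The regression function is then the conditional expectation of $m(X)$, and $V=\sigma^2+1$. By Pythagoras' theorem the resulting bound also holds with $m$ itself as target. All terms other than $L\lambda_L^2$ decay like powers of $n$, which ends the proof.\fin

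\begin{thebibliography}{99}

\bibitem{amp} Adcock B., Maier G., Parhi R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

\bibitem{bg} Ba\'illo A., Gran\'e A. (2009). Local linear regression for functional predictor and scalar response. \textit{J. Multivariate Anal.} 100, 102--111.

\bibitem{bfv} Barrientos-Marin J., Ferraty F., Vieu P. (2010). Locally modelled regression and functional data. \textit{J. Nonparametr. Stat.} 22, 617--632.

\bibitem{bem} Berlinet A., Elamine A., Mas A. (2011). Local linear regression for functional data. \textit{Ann. Inst. Statist. Math.} 63, 1047--1075. We refer to the version arXiv:0710.5218.

\bibitem{bob} Bobkov S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \textit{Ann. Probab.} 27, 1903--1921.

\bibitem{bl} Bobkov S. G., Ledoux M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \textit{Geom. Funct. Anal.} 10, 1028--1052.

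\bibitem{br} Bronski J. C. (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \textit{J. Theoret. Probab.} 16, 87--100.

\bibitem{cr} Chagny G., Roche A. (2016). Adaptive estimation in the functional nonparametric regression model. \textit{J. Multivariate Anal.} 146, 105--118.

\bibitem{cl} Coifman R. R., Lafon S. (2006). Diffusion maps. \textit{Appl. Comput. Harmon. Anal.} 21, 5--30.

\bibitem{cfp} Courtade T. A., Fathi M., Pananjady A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 777--790.

\bibitem{fan} Fan J. (1993). Local linear regression smoothers and their minimax efficiencies. \textit{Ann. Statist.} 21, 196--216.

\bibitem{fmv} Ferraty F., Mas A., Vieu P. (2007). Nonparametric regression on functional data: inference and practical aspects. \textit{Aust. N. Z. J. Stat.} 49, 267--286.

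\bibitem{fn} Ferraty F., Nagy S. (2022). Scalar-on-function local linear regression and beyond. \textit{Biometrika} 109, 439--455.

\bibitem{fv} Ferraty F., Vieu P. (2006). \textit{Nonparametric Functional Data Analysis.} Springer.

\bibitem{gkkw} Gy\"orfi L., Kohler M., Krzy\.zak A., Walk H. (2002). \textit{A Distribution-Free Theory of Nonparametric Regression.} Springer.

\bibitem{jkmp} Jirak M., Kneip A., Meister A., Pahl M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

\bibitem{liu} Liu Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

\bibitem{mas} Mas A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \textit{Electron. J. Stat.} 6, 1745--1778.

\bibitem{mt} Matsuoka D. H., Torrent H. S. (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.

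\bibitem{mei} Meister A. (2016). Optimal classification and nonparametric regression for functional data. \textit{Bernoulli} 22, 1729--1744.

\bibitem{pr} Preiss D. (1981). Gaussian measures and the density theorem. \textit{Comment. Math. Univ. Carolin.} 22, 181--193.

\bibitem{rni} Radovanovi\'c M., Nanopoulos A., Ivanovi\'c M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \textit{J. Mach. Learn. Res.} 11, 2487--2531.

\end{thebibliography}

\end{document}
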